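\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lc}{\ell_{\mathrm{critical}}}

\begin{document}

\title{Active Learning in Stochastic Block Models:\\ A Short Proof by Supermajority Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stochastic block model (SBM) on $2n$ nodes, with edge probability $a\ln(n)/n$ inside its two communities and $b\ln(n)/n$ between them. When $D=(\sqrt a-\sqrt b)^2<1$, the graph does not determine the communities. Gadde, En Gad, Avestimehr and Ortega showed that, under an explicit condition on $a$ and $b$, an efficient algorithm still recovers them after sampling the labels of $n^{1-\delta}$ nodes, for an explicit $\delta>0$. Their proof rests on a sample-splitting algorithm of Mossel, Neeman and Sly and on two structural results about its errors. We give a short proof that needs none of these. We repeat a supermajority vote on each side of a spectral partition, and sample the nodes that neither side claims. Given a standard spectral norm bound and a Chernoff bound, the analysis is deterministic and comes down to two set inclusions. A separate short argument shows that this algorithm attains the optimal exponent for the number of samples.
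\end{abstract}

\section{Introduction}

Community detection asks for the hidden group, or label, of each node of a network. Its standard test case is the stochastic block model (SBM)~\cite{Holland}. We consider $2n$ nodes in two communities, with edge probability $p=a\ln n/n$ inside a community and $q=b\ln n/n$ across, for constants $a>b>0$. All labels can be found from the graph asymptotically almost surely (a.a.s.) exactly when $D\coloneqq(\sqrt a-\sqrt b)^2\ge1$~\cite{ABH,MNS}. As in~\cite{GEAO}, we write
\begin{equation*}
M\coloneqq(a+b)/2\quad\text{and}\quad\Delta\coloneqq(a-b)/2 .
\end{equation*}

Gadde, En Gad, Avestimehr and Ortega~\cite{GEAO} asked what can be done below this threshold by a learner who may sample the labels of a few nodes of its choice. Their main theorem says that if $4\Delta>1/3+\sqrt{4M+1/9}$, then $n^{1-\delta}$ samples are enough, with $\delta>0$ as in Theorem~\ref{th:suf} below.

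The difficulty is one of dependence. A node is classified by a vote of its neighbors. The labels of those neighbors are estimated from the same graph, so their errors could cluster around it. In~\cite{GEAO} this is handled by the replica method of~\cite{MNS}. That method splits the nodes at random, clusters the graph again with each part removed, and aligns the results. The analysis then imports two facts: the errors lie in an exceptional set \cite[Prop.~4.3]{MNS}, and this set spans no edge \cite[Prop.~4.7]{MNS}.

We prove the theorem without controlling where the errors lie. Take a set $U$ that approximates one community, and replace it by the set of nodes that have more neighbors inside $U$ than outside \emph{by a fixed margin}. For a suitable margin, a node of the other community can win this vote only if many of its neighbors are wrongly in $U$ already. Expansion then forces the number of such intruders to fall by a factor of four in each round. After $\lceil\ln n\rceil$ rounds there are none, and the same argument shows that few true members have been lost. We do this for both communities and sample the leftover nodes.

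The resulting algorithm replaces that of~\cite{GEAO}. It computes one eigenvector, makes $O(\ln n)$ passes over the edges and, like the original, requests all labels in one batch. We also reprove the necessary condition of~\cite{GEAO}, in a stronger form that matches the algorithm.

\noindent\textbf{Prior work.}
The theorem, and the idea of sampling the nodes whose vote falls within a critical margin, are due to~\cite{GEAO}. The principle that local voting shrinks a small error set in an expander goes back at least to Sipser and Spielman~\cite{SS} and Alon and Kahale~\cite{AK}. Iterative refinement in block models without samples is analyzed in~\cite{YP,Brito,WZS}. Trading wrong decisions for undecided ones is also an old idea. It appears in the uncoloring phase of~\cite{AK} and in Viderman's decoder~\cite{Viderman}, and a related pruning is used for active learning in the geometric block model~\cite{CTL}. Other ways around the dependence problem use leave-one-out arguments, either in the algorithm~\cite{GMZZ} or in an entrywise analysis of eigenvectors~\cite{AFWZ}. Basu et al.~\cite{Basu} recently used leave-one-out screening to select nodes for queries that reveal edges rather than labels. Our contribution is the observation that one vote with a margin, iterated, both removes every error and selects the nodes to sample.

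\section{Background and Main Result}

We first fix the model and the notation. Throughout, $L\coloneqq\ln n$ and $n$ is large.

\begin{definition}[Stochastic Block Model]
Each node $v$ of a set $V$ of size $2n$ receives an independent uniform label $\sigma_v\in\{1,-1\}$. Given $\sigma$, the pairs $\{u,v\}$ are edges of $G$ independently, with probability $p=aL/n$ if $\sigma_u=\sigma_v$ and $q=bL/n$ otherwise. The two label classes are the communities. Exact recovery means producing $\sigma$ or $-\sigma$ a.a.s.
\end{definition}

\begin{definition}[Differential Degree]
Let $\deg_X(v)$ be the number of neighbors of $v$ in $X\subseteq V$. If $C$ is the community of $v$, its differential degree is $d(v)\coloneqq\deg_C(v)-\deg_{V\setminus C}(v)$. For real $\ell$, let
\[S(\ell)\coloneqq\{v\in V\mid d(v)\le\ell\}.\]
\end{definition}

Put $r\coloneqq1/3+\sqrt{4M+1/9}$ and $\kappa\coloneqq r-2\Delta$. The critical differential degree of~\cite{GEAO} is $\lc\coloneqq\kappa L$.\footnote{In~\cite{GEAO}, $\lc$ is introduced as the least $\ell$ with $\Pr(d(v)\le-\ell)=o(1/n)$, and is then identified with its upper bound $\kappa L$. For $D<1$, that least value is $(t^*+o(1))L$ by~\eqref{eq:ldp}, where $0<t^*<\kappa$. Our proof covers this reading as well, since it applies to $S(\ell)$ whenever $tL\le\ell\le\kappa L$ for a fixed $t>0$.} The main theorem of that paper is the following.

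\begin{theorem}[Sufficient Condition]\label{th:suf}
Let $S\coloneqq S(\lc)$.
\begin{enumerate}
\item[(a)] Exact recovery is possible from $G$ and the labels of the nodes in $S$.
\item[(b)] Suppose that $4\Delta>r$ and $s\ge1-\delta$, where
\[\delta\coloneqq\frac{(4\Delta-r)^2}{2(2M+4\Delta-r)} .\]
Then a.a.s. $|S|\le n^s$, and a polynomial-time algorithm achieves exact recovery with one batch of at most $n^s$ samples.
\end{enumerate}
\end{theorem}

We will measure the sets $S(\ell)$ with the Chernoff exponent
\begin{align*}
I(t)&\coloneqq\max_{\theta\ge0}\,\{g(\theta)-\theta t\},\\
g(\theta)&\coloneqq a(1-e^{-\theta})+b(1-e^{\theta}).
\end{align*}
The function $g$ is concave, with $g(0)=0$, $g'(0)=2\Delta$ and maximum $D$. Hence $I$ is continuous, decreases strictly from $\infty$ to $0$ on $(-\infty,2\Delta]$, vanishes afterwards, and satisfies $I(0)=D$. When $D<1$, define $t^*>0$ and $s^*$ by
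\[I(-t^*)=1,\qquad s^*\coloneqq1-I(t^*).\]

\begin{theorem}[Necessary Condition]\label{th:nec}
Let $D<1$ and $s<s^*$. Any algorithm that samples at most $n^s$ labels, even adaptively, outputs $\pm\sigma$ with probability $o(1)$.
\end{theorem}

\begin{remark}
Since $s^*>1-D$, this contains the necessary condition of~\cite{GEAO}, which excludes $s\le1-D$. We will see that every $s>s^*$ is sufficient, so $s^*$ is the exact exponent. For $a=4.5$ and $b=2$, the values are $1-D=0.5$, $s^*\approx0.83$ and $1-\delta\approx0.93$.
\end{remark}

We use one fact about random matrices \cite[Thm.~5]{HWX}, which is also the starting point of the algorithm in~\cite{MNS}. Let $A$ be a symmetric $m\times m$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent, lie in $[0,1]$ and have means at most $p$, where $c_0\ln m/m\le p\le1/2$ and $c_0>0$. Then, with probability at least $1-1/m$, the spectral norm satisfies $\|A-\E A\|\le c_1\sqrt{mp}$, where $c_1$ depends only on $c_0$.

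Section~\ref{sec:suf} proves Theorem~\ref{th:suf}, and Section~\ref{sec:nec} proves Theorem~\ref{th:nec}.

\section{Sufficient Condition}\label{sec:suf}

The algorithm repeats a single operation, the vote with margin $\ell$:
\[\Phi_\ell(U)\coloneqq\{v\in V\mid\deg_U(v)-\deg_{V\setminus U}(v)>\ell\}.\]
Below, $A$ is the adjacency matrix of $G$, $J$ is the all-ones matrix, and $T\coloneqq\lceil L\rceil$.

\begin{algorithm}
\caption{Sampling the unclaimed nodes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, margin $\ell$
\STATE Let $x$ be a unit eigenvector for the largest eigenvalue of $A-\frac{p+q}{2}J$. Set $U_1=\{v\mid x_v>0\}$ and $U_2=V\setminus U_1$.
\STATE Repeat $T$ times: $U_1\leftarrow\Phi_\ell(U_1)$ and $U_2\leftarrow\Phi_\ell(U_2)$.
\STATE Let $Q=V\setminus(U_1\cup U_2)$. If $Q=\emptyset$, output $1$ on $U_1$ and $-1$ elsewhere.
\STATE Otherwise, sample $Q$ and one node $u\in U_1$. Output the sampled labels on $Q$, $\sigma_u$ on $U_1$, and $-\sigma_u$ elsewhere.
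\end{algorithmic}
\end{algorithm}

If the last step cannot be carried out within the budget, the algorithm outputs an arbitrary labeling.

\begin{theorem}\label{th:alg}
Let $h$ satisfy $I(-h)>1$ and $I(h)>0$, and let $s>1-I(h)$. Then Algorithm~\ref{alg} with $\ell=hL$ achieves exact recovery with at most $n^s$ samples.
\end{theorem}

Call $\sigma$ \emph{balanced} if $|\sum_v\sigma_v|\le n^{2/3}$. This holds a.a.s. by Chebyshev's inequality. For the rest of this section we condition on a balanced $\sigma$; all estimates are uniform in it. Then
\[\E A=\tfrac{p+q}{2}J+\tfrac{p-q}{2}\sigma\sigma^{\mathsf T}-p\,\mathrm{Id}.\]
Let $W\coloneqq A-\E A$. By the fact quoted above, there is a constant $K>0$ such that a.a.s.
\begin{equation}\label{eq:norm}
\|W\|\le K\sqrt L .
\end{equation}

\begin{definition}
A set $X\subseteq V$ is \emph{small} if $|X|\le n/\sqrt L$. Let $k\coloneqq(a+2K)\sqrt L$ and
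\[N(X)\coloneqq\{v\in V\mid\deg_X(v)\ge k\}.\]
\end{definition}

The first two propositions are routine consequences of~\eqref{eq:norm}.

\begin{proposition}\label{pr:start}
If~\eqref{eq:norm} holds, the communities can be named $C_1,C_2$ so that, after Step~1, the set $U_1\triangle C_1=U_2\triangle C_2$ is small.
\end{proposition}
\begin{proof}
Adding $p\,\mathrm{Id}$ shows that $x$ is a top eigenvector of $\frac{p-q}{2}\sigma\sigma^{\mathsf T}+W$. Its eigenvalue is $\mu\ge2\Delta L-\|W\|>0$. With $c\coloneqq\frac{p-q}{2}\sigma^{\mathsf T}x$, the eigenvalue equation reads $\mu x-c\sigma=Wx$. Hence $|c|\sqrt{2n}\ge\mu-\|W\|\ge\Delta L$. Let $C_1\coloneqq\{v\mid c\sigma_v>0\}$. Each $v\in U_1\triangle C_1$ has $|\mu x_v-c\sigma_v|\ge|c|$, so there are at most $\|W\|^2/c^2=O(n/L)$ such nodes.
\end{proof}

\begin{proposition}\label{pr:expand}
If~\eqref{eq:norm} holds, then $|N(X)|\le|X|/4$ for every small set $X$.
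\end{proposition}
\begin{proof}
Each $v\in N(X)$ has $(W\one_X)_v\ge k-p|X|\ge2K\sqrt L$. Therefore $4K^2L\,|N(X)|\le\|W\one_X\|^2\le K^2L\,|X|$.
\end{proof}

Proposition~\ref{pr:expand} holds for all small sets at once, so we may apply it to sets that depend on $G$. The next proposition is the heart of the proof. It treats the nodes wrongly included in $U$ separately from those wrongly left out.

\begin{proposition}\label{pr:vote}
For every community $C$, set $U\subseteq V$ and real $\ell$,
\begin{align}
\Phi_\ell(U)\setminus C&\subseteq S(2k-\ell)\cup N(U\setminus C),\label{eq:in}\\
C\setminus\Phi_\ell(U)&\subseteq S(2k+\ell)\cup N(C\setminus U).\label{eq:out}
\end{align}
\end{proposition}
\begin{proof}
The vote $\deg_U(v)-\deg_{V\setminus U}(v)$ equals
\[\pm d(v)+2\deg_{U\setminus C}(v)-2\deg_{C\setminus U}(v),\]
with the plus sign if $v\in C$ and the minus sign otherwise. If $v\in\Phi_\ell(U)\setminus C$ and $v\notin N(U\setminus C)$, this gives $\ell<-d(v)+2k$. If $v\in C\setminus\Phi_\ell(U)$ and $v\notin N(C\setminus U)$, it gives $\ell\ge d(v)-2k$.
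\end{proof}

It remains to bound the first sets on the right of \eqref{eq:in} and~\eqref{eq:out}.

\begin{proposition}\label{pr:count}
Fix real $t$ and $\gamma>1-I(t)$. Then a.a.s. $|S(2k+tL)|\le n^\gamma$. In particular, this set is a.a.s. empty if $I(t)>1$.
\end{proposition}
\begin{proof}
The variable $d(v)$ is a difference of two independent binomials, each with $n+o(n)$ trials, with success probabilities $p$ and $q$. So for each fixed real $\theta$,
\begin{equation}\label{eq:mgf}
\E e^{-\theta d(v)}=n^{-g(\theta)+o(1)} .
\end{equation}
Since $k=o(L)$, Chernoff's bound gives $\E|S(2k+tL)|\le n^{1-I(t)+o(1)}$. Now apply Markov's inequality. For the last claim, take $\gamma<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Choose $\gamma$ with $1-I(h)<\gamma<\min(s,1)$, and let $R\coloneqq S(2k+\ell)$. By Proposition~\ref{pr:count}, a.a.s. $S(2k-\ell)=\emptyset$ and $|R|\le n^\gamma$. Assume this and~\eqref{eq:norm}.

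Let $(U,C)$ be either of the pairs $(U_i,C_i)$. Whenever $U\setminus C$ and $C\setminus U$ are small, Propositions~\ref{pr:expand} and~\ref{pr:vote} give
\begin{align*}
|\Phi_\ell(U)\setminus C|&\le\tfrac14|U\setminus C|,\\
|C\setminus\Phi_\ell(U)|&\le\tfrac14|C\setminus U|+|R\cap C| .
\end{align*}
Both sets start small by Proposition~\ref{pr:start}, and they stay small because $|R|\le\frac34n/\sqrt L$. As $4^{-T}n<1$, after $T$ rounds we have $|U\setminus C|<1$ and $|C\setminus U|<1+\frac43|R\cap C|$. Cardinalities are integers, so
\[U\subseteq C\quad\text{and}\quad|C\setminus U|\le2|R\cap C| .\]
Thus $U_1\subseteq C_1$, $U_2\subseteq C_2$ and $U_1\ne\emptyset$, which makes the output correct. Also $|Q|\le2|R|$, so the number of samples is at most $2|Q|\le4n^\gamma\le n^s$.
\end{proof}

The constants of Theorem~\ref{th:suf} come from the usual passage from Chernoff's bound to Bernstein's.

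\begin{proof}[Proof of Theorem~\ref{th:suf}(b)]
For $0<\theta<3$, comparing power series gives $e^{\pm\theta}-1\mp\theta<\frac{\theta^2/2}{1-\theta/3}$. Hence $g(\theta)>2\Delta\theta-\frac{M\theta^2}{1-\theta/3}$. Taking $\theta=y/(2M+y/3)$, we get
\begin{equation}\label{eq:bern}
I(2\Delta-y)>\frac{y^2}{2(2M+y/3)}\qquad\text{for all }y>0 .
\end{equation}
At $y=r$ the right side equals $1$, so $I(-\kappa)>1$. At $y=4\Delta-r>0$ it exceeds $\delta$, so $I(\kappa)>\delta>0$. Therefore $s\ge1-\delta>1-I(\kappa)$. Proposition~\ref{pr:count} now bounds $|S|$, and Theorem~\ref{th:alg} with $h=\kappa$ supplies the algorithm.
\end{proof}

Part (a) follows from the same two inclusions with margin zero.

\begin{proof}[Proof of Theorem~\ref{th:suf}(a)]
Run Steps 1 and 2 with margin $0$, and write $(U,C)$ for $(U_1,C_1)$. Both \eqref{eq:in} and~\eqref{eq:out} now involve $R\coloneqq S(2k)$. By Proposition~\ref{pr:count}, a.a.s. $|R|\le n^{1-D+o(1)}$. The recursion above, applied to $U\setminus C$ and to $C\setminus U$, gives $|U\triangle C|\le2|R|$. If $D>1$, then $R$ is a.a.s. empty and we are done.

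Let $D\le1$. By~\eqref{eq:bern} at $y=r$ we have $I(-\kappa)>1\ge I(0)$, so $\kappa>0$. Thus $R\subseteq S(tL)\subseteq S$ for a fixed $t>0$. Once we know which label $C$ carries, the samples reveal $C\cap S$, and we run $T$ further rounds of
\[U\leftarrow(\Phi_0(U)\setminus S)\cup(C\cap S).\]
This update makes no error on $R$. By Propositions~\ref{pr:expand} and~\ref{pr:vote}, each round divides $|U\setminus C|$ and $|C\setminus U|$ by at least four. So we end with $U=C$.

Finally, we find the label of $C$, a point left implicit in~\cite{GEAO}. Since $I(t)<D\le1$, the count in Proposition~\ref{pr:lower} below gives $|R|=o(|S|)$ a.a.s. There are two labelings that take one value on $U$ and the opposite value off $U$. Before the further rounds, the correct one is already the one that agrees with most of the samples.
\end{proof}

\begin{remark}
Let $D<1$. If $s^*<1$, Theorem~\ref{th:alg} with $h$ slightly above $t^*$ shows that every $s>s^*$ is sufficient. If $s^*=1$, the same conclusion is trivial.
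\end{remark}

\begin{remark}
Given a budget $n^s$ with $s<1$ as in Theorem~\ref{th:alg}, the algorithm need not know $a$ and $b$. Replacing $\frac{p+q}{2}$ by the edge density of $G$ a.a.s. changes the matrix in Step~1 by $o(1)$ in norm, which does not affect Proposition~\ref{pr:start}. For the margin, take the largest integer whose sample fits the budget. A.a.s. it is at least $\lfloor hL\rfloor$. Since $\Phi_\ell(U)$ grows with $U$ and shrinks with $\ell$, we still have $U_i\subseteq C_i$.
\end{remark}

\section{Necessary Condition}\label{sec:nec}

The proof is a change of measure in the spirit of the lower bounds in~\cite{ABH,MNS,YP}. An algorithm cannot notice the flip of a label that it did not sample. So each input on which it succeeds yields many on which it fails. We first check that there are enough nodes to flip.

\begin{proposition}\label{pr:lower}
Fix $t$ with $I(t)<1$, and $\gamma<1-I(t)$. Then a.a.s. $|S(tL)|\ge n^\gamma$.
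\end{proposition}
\begin{proof}
Condition on a balanced $\sigma$. We use the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ}: if $L^{-1}\ln\E e^{\theta Z_n}$ converges for all real $\theta$ to a finite differentiable function, then $Z_n/L$ satisfies a large deviation principle with speed $L$, whose rate is the Legendre transform of the limit. By~\eqref{eq:mgf}, it applies to $Z_n=-d(v)$ and gives
\begin{equation}\label{eq:ldp}
\Pr\big(d(v)\le tL+o(L)\big)=n^{-I(t)+o(1)}
\end{equation}
for every real $t$. So $Z\coloneqq|S(tL)|$ has mean $n^{1-I(t)+o(1)}\to\infty$.

For $u\ne v$, the events $u\in S(tL)$ and $v\in S(tL)$ are independent given $A_{uv}$. Fixing $A_{uv}$ moves $d(u)$ and $d(v)$ by at most $1$, so by~\eqref{eq:ldp} all the conditional probabilities are at most $n^{-I(t)+o(1)}$. As $\operatorname{Var}A_{uv}\le p$, the two events have covariance at most $p\,n^{-2I(t)+o(1)}$. Hence $\operatorname{Var}Z\le\E Z+n^{-1+o(1)}(\E Z)^2$, and Chebyshev's inequality finishes the proof.
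\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Let $\lambda\coloneqq\ln(a/b)$. For $|t|\le2\Delta$, the maximum defining $I(t)$ may be taken over all real $\theta$. The identity $g(\lambda-\theta)=g(\theta)$ then gives $I(-t)=I(t)+\lambda t$. By continuity, we can choose $0<t<\min(t^*,2\Delta)$ with $s<1-I(t)$. Since $I(-t)<1$, we also have $\lambda t<1-I(t)$. Fix $\gamma$ with
\[\max(s,\lambda t)<\gamma<1-I(t).\]

By fixing its random choices, we may assume that the algorithm is deterministic. Let $\mathcal E$ be the set of inputs $(G,\sigma)$ on which it succeeds, $\sigma$ is balanced, and $|S(tL)|\ge n^\gamma$. By Proposition~\ref{pr:lower}, it is enough to show that $\Pr(\mathcal E)\to0$.

For each $(G,\sigma)\in\mathcal E$, at least $n^\gamma/2$ nodes $v\in S(tL)$ are not sampled. Let $\sigma^v$ be $\sigma$ with the label of such a node flipped. With $m\coloneqq\sigma_v\sum_{u\ne v}\sigma_u=O(n^{2/3})$, we have
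\begin{align*}
\frac{\Pr(G,\sigma^v)}{\Pr(G,\sigma)}
&=\left(\frac{q(1-p)}{p(1-q)}\right)^{d(v)}\left(\frac{1-q}{1-p}\right)^{m}\\
&\ge n^{-\lambda t-o(1)} .
\end{align*}
On input $(G,\sigma^v)$ the algorithm receives the same answers as before, so it still outputs $\pm\sigma$. Of the two labelings $\pm\sigma$, only $\sigma$ differs from $\sigma^v$ at exactly one node. Therefore $(G,\sigma^v)$ determines $(G,\sigma,v)$, and the flipped inputs are all distinct. Summing their probabilities gives
\[1\ge\tfrac12\,n^{\gamma-\lambda t-o(1)}\Pr(\mathcal E).\]
Since $\gamma>\lambda t$, it follows that $\Pr(\mathcal E)\to0$.
\end{proof}

\section{Conclusion}

We proved the sufficient condition of~\cite{GEAO} by iterating one vote with a margin. The margin makes wrongly included nodes die out, and expansion keeps the number of unclaimed nodes within a constant factor of the number with low differential degree. No independence between the estimate and the graph is needed. With the best margin, the algorithm reaches the exponent $s^*$, which adaptive sampling cannot improve. A natural next step is to treat more than two communities, with a likelihood ratio test in place of the vote.

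\end{document}
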